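\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Optimal proposals for Approximate Bayesian Computation\\
by completing the square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the implicit formula of Alsing, Wandelt and
Feeney for the proposal density that maximizes their sampling efficiency in
Approximate Bayesian Computation (ABC). Expanding a single square shows that
a solution of the formula is the unique global maximizer. The same identity
and the intermediate value theorem give the converse, and decide exactly when
a maximizer exists. No derivatives or compactness arguments are used. We
discuss the two standard approximations to the optimum, and show that the
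existence condition can fail for Gaussian posteriors with three or more
parameters.
\end{abstract}

\section{Introduction}

In its simplest form, Approximate Bayesian Computation (ABC) draws a parameter
$\theta$ from the prior $\pi$, simulates a data set, and keeps $\theta$ when
the simulation lands close to the observed data $d$. Most simulations are
discarded. Sequential versions of ABC therefore draw from a proposal density
$q$, fitted to earlier output, and correct the retained draws with weights
$\pi/q$. Concentrating $q$ where the likelihood is high raises the acceptance
rate, but it also makes the weights uneven, so a criterion is needed for
choosing $q$.

Several criteria have been studied. \citet{Beaumont2009} and
\citet{Filippi2013} tune perturbation kernels with a Kullback--Leibler
criterion. \citet{Fearnhead2012} maximize the effective sample size over all
proposals, and \citet{Forrow2021} compare this with other scores for discrete
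parameters. \citet{Alsing2018}, hereafter AWF, introduce a sampling efficiency
$\omega[q]$, the ratio of an acceptance functional to a weight functional.
Their main result is an implicit formula for its maximizer. They state the
formula as the outcome of a constrained maximization and do not give the
steps. It can be recovered with a functional derivative and a Lagrange
multiplier, but that calculation only locates stationary points. Existence,
global optimality and uniqueness then each need a further argument, and we know
of no published proof that supplies them.

In this paper we obtain all of these from one algebraic identity,
Eq.~\eqref{square} below. The ingredients are classical. Replacing a ratio
$A/B$ by a difference $wB-A$ is the basic device of fractional programming
\citep{Dinkelbach1967}. The square is the one behind the Cauchy--Schwarz proof
of the optimal importance sampling density, a result that goes back to
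\citet{Kahn1953}. The closest recent argument we know is that of
\citet{Beh2026}, who treat convex functions of an importance sampling
covariance matrix using a family of candidate densities, each of which supplies
a bound on the optimum. What we add is a normalization of the candidates for
$\omega$ under which the whole problem reduces to one identity and one scalar
equation. The proof relies on none of these papers.

\section{Optimal ABC proposal densities}
\label{sec:optimal}

Write $p$ for the posterior density $p(\theta|d)$, and put
\[
r=p/\pi,\qquad M=\esssup r .
\]
Integrals are over $\theta$, pointwise statements hold almost everywhere, and
$0/0=0$. We take $M<\infty$, as AWF do implicitly in their bounds on the
optimum.\footnote{Otherwise there is no finite optimum. Let $h$ be the prior
conditioned on $r>K$. Then $q=(\pi+h)/2$ has $A[q]\ge K/2$ and $B[q]\le2$, and
$K$ is arbitrary.} The sampling efficiency of a probability density $q$ is
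\begin{equation}
\label{omega}
\omega[q]=\frac{A[q]}{B[q]},\qquad
A[q]=\int rq,\qquad B[q]=\int\frac{p\pi}{q}.
\end{equation}
A density with $B[q]=\infty$ has $\omega[q]=0<\omega[\pi]$, so we reserve the
word \emph{proposal} for probability densities with $B[q]<\infty$. The formula
of AWF (their Eq.~2.7) for the maximizer of $\omega$ is
\begin{equation}
\label{awf}
q^\ast=\sqrt{\omega[q^\ast]\,\frac{p\pi}{2A[q^\ast]-r}},
\end{equation}
where the denominator is understood to be positive.

\paragraph{The identity.}
For any number $a$ such that $2a>r$, define
\begin{equation}
\label{candidate}
g_a=\sqrt{w_a\,\frac{p\pi}{2a-r}},
\qquad\text{with the constant $w_a$ fixed by}\qquad
\int(2a-r)\,g_a=a .
\end{equation}
Explicitly, $\sqrt{w_a}=a\big/\!\int\!\sqrt{p\pi(2a-r)}$, which is positive and
finite because $0<\int\!\sqrt{p\pi}\le1$. We do not require $g_a$ to have unit
mass. For every proposal $q$,
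\begin{equation}
\label{square}
\boxed{\;\int(2a-r)\,\frac{(q-g_a)^2}{q}
=\bigl(2a-A[q]\bigr)-2a+w_aB[q]
=w_aB[q]-A[q].\;}
\end{equation}
The three terms in the middle are finite, and come from the three terms of
$q-2g_a+g_a^2/q$. (Where $q=0$ we have $p=0$, so $g_a=0$ as well.) The left
side is non-negative, and therefore
\begin{equation}
\label{bound}
\omega[q]\le w_a,\qquad\text{with equality if and only if } q=g_a .
\end{equation}

\paragraph{Every solution is the unique maximizer.}
Let $q^\ast$ solve Eq.~\eqref{awf}, and take $a=A[q^\ast]$. Then
$\int(2a-r)q^\ast=2a-a=a$, so $q^\ast$ satisfies both conditions in
Eq.~\eqref{candidate} and equals $g_a$. By Eq.~\eqref{bound}, every other
proposal has strictly smaller efficiency.

\paragraph{Either there is a solution, or there is no maximizer.}
Consider the mass of $g_a$,
\begin{equation}
\label{mass}
m(a)=\int g_a
=a\,\frac{\int\sqrt{p\pi/(2a-r)}}{\int\sqrt{p\pi\,(2a-r)}} .
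\end{equation}
If $m(a)=1$, then $g_a$ solves Eq.~\eqref{awf}. Indeed,
Eq.~\eqref{candidate} gives $A[g_a]=2a-a=a$ and $w_aB[g_a]=a$, so
$\omega[g_a]=w_a$.

Now $m$ is continuous for $a>M/2$ by dominated convergence, and $m(M)\le1$
because $M\,m(M)\le\int(2M-r)g_M=M$. As $a\downarrow M/2$, monotone
convergence in the numerator and dominated convergence in the denominator give
\begin{equation}
\label{m0}
m(a)\longrightarrow m_0
=\frac M2\,\frac{\int\sqrt{p\pi/(M-r)}}{\int\sqrt{p\pi\,(M-r)}}
\in(0,\infty].
\end{equation}
If $m_0$ is finite then $r<M$, so $a=M/2$ is allowed in
Eq.~\eqref{candidate}, and $m(M/2)=m_0$. There are two cases.

If $m_0\ge1$, then $m(a)=1$ for some $a$, and we have a solution. For $m_0=1$
take $a=M/2$. For $m_0>1$ the intermediate value theorem gives such an $a$ in
$(M/2,M]$.

If $m_0<1$, write $g=g_{M/2}$ and $w=w_{M/2}$. No proposal equals $g$, so
$\omega[q]<w$ for all $q$ by Eq.~\eqref{bound}. For small $\delta>0$, let $h$
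be the prior conditioned on $r>M-\delta$, and supply the missing mass by taking
$q=g+(1-m_0)h$. This is a proposal, since $B[q]\le\int p\pi/g=M/(2w)$. As
$(q-g)^2/q\le q-g\le h$, Eq.~\eqref{square} gives
\[
0\le wB[q]-A[q]\le\int(M-r)\,h\le\delta ,
\qquad\text{while}\qquad A[q]\ge\int rg>0 .
\]
Hence $\omega[q]\to w$ as $\delta\to0$. The supremum of $\omega$ is $w$, and it
is not attained.

\medskip
Whenever a maximizer exists we are thus in the first case, where
Eq.~\eqref{awf} has a solution and that solution is the only maximizer. This
completes the proof of the following.

\begin{quote}
\textbf{Theorem.} \itshape
A proposal maximizes $\omega$ if and only if it solves Eq.~\eqref{awf}. Such a
proposal exists if and only if $m_0\ge1$. It is then unique and satisfies
\[
M/2\le A[q^\ast]\le M ,
\]
with the first inequality strict exactly when $m_0>1$. In all cases,
$\sup_q\omega[q]=\min_a w_a$.
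\end{quote}

This contains the main result of AWF and their bounds on $A[q^\ast]$. They take
existence and the strict lower bound for granted. The examples in
\S\ref{sec:examples} show that both can fail, so the conditions on $m_0$ cannot
be dropped.

The formula retains a meaning when $m_0<1$. Suppose $r$ is continuous and
attains $M$ at a point $\theta_0$. Add to $g$ an atom of mass $1-m_0$ at
$\theta_0$, counting it in $A$ but not in $B$. The resulting distribution has
$A=M/2$ and $\omega=w$, and its density part again obeys Eq.~\eqref{awf}. A
similar condensation of surplus mass is familiar from the selection--mutation
model of \citet{Kingman1978}.

\subsection{Approximations to the optimal proposal density}

The remainder of the paper gives consequences and examples, and is not needed
for the proof.

\subsubsection{Geometric mean approximation}

The first approximation of AWF is $q_0\propto\sqrt{p\pi}$. By Cauchy--Schwarz,
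$B[q]\ge(\int\!\sqrt{p\pi})^2$ with equality only at $q_0$, so $q_0$ is the
exact maximizer of $1/B$.

This bears on the interpretation of $\omega$. In the limit of small tolerance,
the acceptance rate is proportional to $A[q]$, and accepted draws have the
normalized density $rq/A[q]$. Under this density the weight $\pi/q$ has mean
$1/A[q]$ and second moment $B[q]/A[q]$. The effective sample size per accepted
draw is therefore $1/(A[q]B[q])$, and per simulation it is proportional to
$1/B[q]$. This agrees with \citet[Appendix~A]{Fearnhead2012}, to whom the
optimality of $q_0$ for that criterion is due. The extra factor $A[q]$ in
$\omega$ enters between Eqs.~2.3 and 2.4 of AWF, where the density of accepted
draws is left unnormalized. So $\omega$ is proportional to the acceptance rate
times the effective sample size per simulation. The theorem concerns $\omega$
exactly as AWF define it.

\subsubsection{Bounded approximation}

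The second approximation of AWF is $q_a=g_a/m(a)$ with $a=3M/4$, which they
assess numerically. For any $a>M/2$ we have $w_aB[q_a]=a\,m(a)$, and the left
side of Eq.~\eqref{square} at $q=q_a$ equals $a\,m(a)\,(1-1/m(a))^2$. Dividing,
and using $\sup\omega\le w_a$, gives
\begin{equation}
\frac{\omega[q_a]}{\sup_q\omega[q]}\ \ge\ \frac{\omega[q_a]}{w_a}
=1-\Bigl(1-\frac1{m(a)}\Bigr)^2 .
\end{equation}
The single number $m(a)$ thus bounds the loss of efficiency. When $m_0>1$, the
exact optimum can be found by bisection on $m(a)=1$ in $(M/2,M]$. There is only
one root, since every root equals $A[q^\ast]$.

\subsection{Examples}
\label{sec:examples}

\subsubsection{One-parameter examples}

In the Gaussian, bimodal and $\chi^2$ examples of AWF, $r$ is smooth near an
interior global maximum $\theta_0$, and $p\pi$ is bounded away from zero there.
Then $M-r\le C(\theta-\theta_0)^2$ near $\theta_0$, so the numerator of
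Eq.~\eqref{m0} diverges and $m_0=\infty$. The optimal proposal exists, with
$M/2<A[q^\ast]\le M$.

To see every case of the theorem, take a uniform prior on $(0,1)$ and
$p=(k+1)(1-\theta^{1/k})$ with $k>1/2$. The substitution $v=\theta^{1/k}$ turns
Eq.~\eqref{m0} into a ratio of beta functions,
\[
m_0=\frac12\,\frac{\mathrm{B}(k-\frac12,\frac32)}{\mathrm{B}(k+\frac12,\frac32)}
=\frac{k+1}{2k-1}.
\]
The optimum has $A[q^\ast]>M/2$ for $k<2$ and $A[q^\ast]=M/2$ for $k=2$. It
does not exist for $k>2$.

\subsubsection{Existence as a function of prior width and parameter dimensionality}

Take $p=\mathcal N(0,I_n)$ and $\pi=\mathcal N(0,\sigma^2I_n)$ with $\sigma>1$,
which belongs to the Gaussian family that AWF use to compare proposals. We show
that no density maximizes $\omega$ when
\begin{equation}
\label{gaussian}
n\ge3\qquad\text{and}\qquad\sigma^2\ge\frac{n}{n-2}.
\end{equation}
By Eq.~\eqref{m0}, $m_0<1$ if and only if
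$\int\!\sqrt{p\pi}\,(M-2r)/\sqrt{M-r}>0$. Put
$u=r/M=\exp[-(1-\sigma^{-2})|\theta|^2/2]$ and $\beta=1/(\sigma^2-1)$, so that
$\sqrt{p\pi}\propto u^{\beta+1/2}$. In polar coordinates the integral is a
positive multiple of
\[
\int_0^1\frac{1-2u}{\sqrt{u(1-u)}}\,\psi(u)\,du
=\int_0^{1/2}\frac{1-2u}{\sqrt{u(1-u)}}\,\bigl[\psi(u)-\psi(1-u)\bigr]\,du ,
\]
where $\psi(u)=u^\beta(-\log u)^{n/2-1}$. These integrals converge absolutely.
The function $(1-u)\log(1-u)-u\log u$ is strictly concave on $(0,1/2)$ and
vanishes at both ends, so on that interval $\log u/\log(1-u)>(1-u)/u$. It
follows that
\[
\frac{\psi(u)}{\psi(1-u)}>\Bigl(\frac{1-u}{u}\Bigr)^{n/2-1-\beta}\ge1 ,
\]
because Eq.~\eqref{gaussian} says that $\beta\le n/2-1$. The integral is
therefore positive, and $m_0<1$. The comparisons that AWF report for this
family are computed with $q_0$ and are unaffected.

\section{Conclusions}

We have proved that the formula of AWF characterizes the maximizer of their
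sampling efficiency. The proof rests on writing $w_aB[q]-A[q]$ as the integral
of a weighted square. This gives global optimality and uniqueness at once, and
reduces existence to the scalar equation $m(a)=1$.

A maximizing density exists exactly when $m_0\ge1$. The condition holds in the
one-parameter examples of AWF, but fails for wide Gaussian priors in three or
more dimensions. The supremum is then approached by placing a fixed fraction of
the proposal mass ever closer to the peak of the likelihood.

\end{document}
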